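# A Universal Trade-off Between Memorization and Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds on the excess memorization of learning algorithms have so far been proved one problem at a time. We prove one for every distribution-free learning task with bounded loss. If regret $2\alpha$ requires $N\ge2$ examples, then any learner that reaches regret $\alpha$ from $n$ examples memorizes $\Omega(\alpha^2N^2/n)$ bits, and $\Omega(\alpha N^2/n)$ bits in the realizable case. The learning curve alone therefore forces memorization, and these bounds cannot be improved in general.

We then determine the large-sample trade-off. Up to constant factors in the accuracy, the necessary memorization of a nontrivial task is either infinite for all $n$ or decays as $\Theta(1/n)$. Under a mild condition, the coefficient of $1/n$ is the task's replicable sample complexity. The same method shows that $\rho$-replicability always costs $\Omega(\alpha^2N^2/\rho^2)$ examples, and it gives direct-sum lower bounds for replicable and private learning. The main tool is a black-box reduction that turns a learner with little memorization into a learner that needs fewer examples.

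## 1 Introduction

Trained models often retain details of their training examples that say nothing about the population. Brown et al. [BBFST21] measure this by *excess memorization*: the mutual information between the model and its sample when the data distribution is held fixed. They showed that it is unavoidable for some prediction problems.

Feldman, Kornowski and Lyu [FKL25] studied how the necessary amount depends on the sample size $n$. Using strong data processing inequalities (SDPIs), they obtained trade-offs of order $d/n$ for Gaussian and Boolean cluster problems in dimension $d$, and an exponentially decaying trade-off for a sparse problem. They asked which other problems can be treated, and whether the decay can be slower. Feldman, Lyu and Talwar [FLT26] have since found $1/n$ trade-offs for mean estimation, selection and PCA.

Each of these results starts from an explicit family of distributions whose contraction coefficients can be estimated. This leaves open whether memorization is a property of those families or of learning in general. For most tasks we have no such model. What we usually know is the *learning curve*, that is, how many examples a given accuracy requires.

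For an arbitrary family of distributions the learning curve implies nothing. A parity of uniform bits takes many examples to learn, but it is then recovered exactly, and the output says almost nothing about the sample. We show that one assumption rules this out: the learner must stay accurate when the data points are reweighted. This is the usual requirement of distribution-free learning.

### 1.1 Our Contribution

Consider any task with losses in $[0,1]$ whose admissible distributions are closed under reweighting. Let $N(\alpha)$ be its sample complexity for expected regret $\alpha$. Let $\mathrm{mem}_n(\alpha)$ be the least worst-case excess memorization of an $n$-example learner with that regret.

**Learning curves imply memorization (Theorem 4.1):** For every such task with $N(2\alpha)\ge2$ and every $n$,
$$\mathrm{mem}_n(\alpha)=\Omega\!\left(\frac{\alpha^2N(2\alpha)^2}{n}\right),\qquad\text{and}\qquad \mathrm{mem}_n(\alpha)=\Omega\!\left(\frac{\alpha N(2\alpha)^2}{n}\right)\ \text{ in the realizable case.}$$
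Nothing is assumed about the hypothesis class, the output representation or the reason the task is hard. Both bounds are tight for every finite class whose sample complexity matches the Occam bound. The memorization can also be detected from loss values alone (Proposition 4.2).

**The large-sample trade-off of every task (Theorem 4.3):** Let $R$ be the number of examples needed to solve the task replicably, so that two runs with the same seed and independent samples usually agree. Up to constant factors in $\alpha$,
$$\mathrm{mem}_n=\Theta(R/n)\qquad\text{for all } n\gtrsim R\log(1/\alpha).$$
Here we assume that regret is nonnegative and that $R\gtrsim1/\alpha^2$, or $R\gtrsim1/\alpha$ in the realizable case. If $R$ is infinite, then so is $\mathrm{mem}_n$ for every $n$. For distribution-free tasks, this settles the asymptotic form of the question in [FKL25]: memorization that decays at all decays as $1/n$.

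**Replicability always costs a square (Theorem 4.4):** Under the same convention on regret, every $\rho$-replicable learner needs $\Omega(\alpha^2N(4\alpha)^2/\rho^2)$ examples. Quadratic overheads in the dimension and in $1/\rho$ were known for particular problems. They hold for all distribution-free ones.

**Products of tasks (Theorem 5.1):** When each example supplies data for $d$ copies of a task, memorization is multiplied by $d$. At constant accuracy and near-optimal sample size, this gives $\Omega(nd)$ bits from any base task. It also gives a direct-sum theorem for replicability and a lower bound for differential privacy.

### 1.2 From learning curves to memorization

Suppose a learner uses $n$ examples and memorizes $k$ bits. Take a much smaller dataset of $2s$ points, give the points random weights, and run the learner on $n$ draws from the resulting distribution. The learner must fit the weighted points, because this distribution is admissible.

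Each point is drawn about $n/s$ times, with fluctuations of order $\sqrt{n/s}$. Small memorization means that the output barely responds to these fluctuations. But the learner cannot tell a fluctuation from a small change in the point's weight, and about $\sqrt{n/s}$ such changes remove the point altogether. It follows that a typical point has influence $O(\sqrt{nk}/s)$ on the output.

So the fit generalizes, and the task has been learned from $s\approx\sqrt{nk}/\alpha$ examples. This number cannot be smaller than the sample complexity.

### 1.3 Related Work

The closest results are [FKL25] and [FLT26]. They treat specific parametric families that are not closed under reweighting, and our theorems do not imply their bounds for those families. In [FLT26], the $1/n$ rate comes from an SDPI with coefficient $1-\Theta(1/n)$, combined with a problem-specific bound on how much must be learned about the parameter. Our Theorem 3.2 plays the role of that SDPI, and a stability argument replaces the problem-specific step. That paper also derives replicability lower bounds from memorization through an agreement test, with dependence $1/(\rho\log(1/\rho))$. Our upper bound in Theorem 4.3 averages such a test over many pairs of runs.

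Mutual information bounds the generalization gap by $O(\sqrt{k/n})$ [RZ16, XR17]. Theorem 4.1 is a converse of sorts: when $n=O(N(2\alpha))$, the quantity $\sqrt{k/n}$ is $\Omega(\alpha)$.

Replicability was introduced in [ILPS22]. Its connections to privacy and bounded information are developed in [BGH+23, KKMV23, MSS23]. Lower bounds are known for marginals and agnostic learning [BGH+23], mean estimation [HIK+24] and realizable binary classification [LMPS26, Zha26]. In particular, Zhang [Zha26] proves an $\Omega(v^2/(\alpha\rho^2))$ bound for classes of VC dimension $v$, which we do not improve. Our use of square-root coordinates and of the boundaries between a seed's canonical outputs is close to [HIK+24, Zha26]. Those proofs bound the volume of accurate cells in an explicit instance, while ours needs no instance. A nearly linear composition upper bound for replicability is proved in [BBE+26].

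The pairing of examples resembles the supersample of [SZ20], and the passage from leave-one-out stability to generalization is classical [BE02]. The proof of Proposition 4.2 is in the spirit of the long-tail argument of [Fel20] and of fingerprinting with conjugate priors [SU17].

## 2 Formal Problem Setting

**Notation.** Logarithms are natural, and $c,C$ denote positive absolute constants. The Hellinger distance is $\mathsf h(Q,Q')=\|\sqrt Q-\sqrt{Q'}\|_2$. We use $d_{\rm TV}\le\mathsf h$, $\mathsf h^2\le D_{\rm KL}$, and the joint convexity of $\mathsf h^2$. We write $\varphi(a,b)=a\log(a/b)-a+b$, so that $0\le\varphi(a,b)\le(a-b)^2/b$. The output distribution of an algorithm $\mathcal A$ on a fixed input $S$ is $\mathcal A_S$.

**Formal setting.** A *task* consists of countable sets $\mathcal X$ of examples and $\mathcal Y$ of outputs, a loss $\ell:\mathcal Y\times\mathcal X\to[0,1]$, a benchmark class $\mathcal H\subseteq\mathcal Y$, and a family $\mathcal D$ of distributions on $\mathcal X$. The family is *closed under reweighting*:
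$$P\in\mathcal D,\quad \operatorname{supp}(D)\subseteq\operatorname{supp}(P)\quad\Longrightarrow\quad D\in\mathcal D .$$
This holds for the family of all distributions, for the distributions realizable by a total, partial or multiclass concept class, and for those separable with a given margin.

Put $L_P(y)=\mathbb E_{x\sim P}\ell(y,x)$, $\mathrm{opt}(P)=\inf_{h\in\mathcal H}L_P(h)$ and $\mathrm{reg}_P(y)=L_P(y)-\mathrm{opt}(P)$. The empirical loss on a sample $S$ is $L_S$. An $n$-example algorithm is *$\alpha$-accurate* if $\mathbb E\,\mathrm{reg}_P(\mathcal A(S))\le\alpha$ for every $P\in\mathcal D$, where $S\sim P^n$. The least such $n$ is $N(\alpha)$.

The task is *realizable* if $\mathrm{opt}(P)=0$ for all $P\in\mathcal D$. We set
$$\nu=\alpha\ \text{ for realizable tasks},\qquad \nu=1\ \text{ otherwise}.$$
The task has *nonnegative regret* if $\mathrm{reg}_P(y)\ge0$ for all $P\in\mathcal D$ and $y\in\mathcal Y$. This holds if it is realizable or if $\mathcal H=\mathcal Y$.

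Following [BBFST21, FKL25], let $\mathrm{mem}_n(\mathcal A,P)=I(\mathcal A(S);S)$ for $S\sim P^n$, and define
$$\mathrm{mem}_n(\alpha)=\inf_{\mathcal A\ \alpha\text{-accurate}}\ \sup_{P\in\mathcal D}\ \mathrm{mem}_n(\mathcal A,P).$$

An algorithm with random seed $r$ is *$\rho$-replicable* if $\Pr[\mathcal A(S;r)\ne\mathcal A(S';r)]\le\rho$ for every $P\in\mathcal D$ and independent $S,S'\sim P^n$. Let $R_\rho(\alpha)$ be the least sample size of an $\alpha$-accurate, $\rho$-replicable algorithm, and let $R(\alpha)=R_{1/10}(\alpha)$.

We use two standard facts.

**Fact 2.1 (Efron–Stein).** Let $T$ have independent coordinates and let $T'$ be an independent copy. Let $F$ and $F_i$ be bounded $\ell_2$-valued functions, where $F_i$ does not depend on coordinate $i$. Then $\mathbb E\|F(T)-F(T')\|^2\le2\sum_i\mathbb E\|F(T)-F_i(T)\|^2$.

**Fact 2.2 (correlated sampling; see [BGH+23, KKMV23]).** If $\mathbb E\,d_{\rm TV}(\mathcal A_S,\mathcal A_{S'})\le\rho/2$ for every $P\in\mathcal D$, then some $\rho$-replicable algorithm has the same output distributions as $\mathcal A$.

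If $\mathrm{mem}_n(\mathcal A,P)\le k$, Pinsker's inequality gives $\mathbb E\,d_{\rm TV}(\mathcal A_S,\mathcal A_{S'})\le\sqrt{2k}$. Hence
$$\mathrm{mem}_n(\alpha)<\rho^2/8\quad\Longrightarrow\quad R_\rho(\alpha)\le n.\tag{1}$$

## 3 General Framework: Reweighting and Memorization

Fix an $n$-example algorithm $\mathcal A$ and an integer $1\le s\le n$. Arrange a dataset of $2s$ points in pairs, $T=(x_{j,b})_{j\in[s],\,b\in\{0,1\}}$. For $\theta\in[0,\pi/2]^s$ define
$$D_\theta=\frac1s\sum_{j=1}^s\left(\cos^2\theta_j\,\delta_{x_{j,0}}+\sin^2\theta_j\,\delta_{x_{j,1}}\right).$$
Let $Q_\theta$ be the law of $\mathcal A(S)$ for $S\sim D_\theta^n$. We say that $\theta_j=\pi/2$ *excludes* $x_{j,0}$ and that $\theta_j=0$ excludes $x_{j,1}$.

Put $K=\lceil2\sqrt{n/s}\rceil$ and $\Gamma=\{i\pi/(2K):0\le i\le K\}$. In this section $\theta$ is uniform on $\Gamma^s$.

### 3.1 Small Memorization implies Small Influence

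The *influence* $\Delta_j(\theta)$ of pair $j$ is the Hellinger diameter of the distributions $Q_\theta$ as $\theta_j$ ranges over $\Gamma$ with the other angles fixed. To add up influences we need the following Brascamp–Lieb-type inequality, in the spirit of [CLL04]. It is proved in Appendix A.

**Lemma 3.1.** Let $\omega_1,\dots,\omega_n$ be i.i.d. symbols from a finite alphabet that is partitioned into $s$ blocks, each of probability $1/s$. Let $U_j$ be the sequence obtained by replacing every symbol outside block $j$ with $*$. Then every random variable $M$ satisfies $\sum_jI(M;U_j)\le3I(M;\omega_{1:n})$.

**Theorem 3.2.** For every $T$,
$$\sum_{j=1}^s\mathbb E_\theta\,\Delta_j(\theta)^2\le576\,\frac ns\,\mathbb E_\theta\,\mathrm{mem}_n(\mathcal A,D_\theta).$$

*Proof.* Generate $S\sim D_\theta^n$ by drawing indices $\omega_i\in[s]\times\{0,1\}$, and let $M=\mathcal A(S)$. Then $I(M;\omega_{1:n})=I(M;S)$, even if $T$ has repeated points. Take the pairs as blocks and write $I_j(\theta)=I(M;U_j)$. By Lemma 3.1,
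$$\sum_jI_j(\theta)\le3\,\mathrm{mem}_n(\mathcal A,D_\theta).\tag{2}$$

Fix $j$ and all the other angles. Given $U_j=u$, the starred positions are filled independently from the other pairs. So the conditional law $W_u$ of $M$ does not depend on $\theta_j$. If $\mu_\theta$ is the law of $U_j$, then
$$I_j(\theta)=\mathbb E_{u\sim\mu_\theta}D_{\rm KL}(W_u\|Q_\theta)\ge\mathbb E_{u\sim\mu_\theta}\mathsf h^2(W_u,Q_\theta).$$

Let $\theta,\theta'$ differ by one grid step $\gamma=\pi/(2K)$ in coordinate $j$. Their affinity satisfies
$$a:=\sum_u\sqrt{\mu_\theta(u)\mu_{\theta'}(u)}=\left(1-\frac{1-\cos\gamma}{s}\right)^n\ge1-\frac{n\gamma^2}{2s}\ge1-\frac{\pi^2}{32}.$$
Since $d_{\rm TV}(\mu_\theta,\mu_{\theta'})\le\sqrt{1-a^2}<3/4$, the measure $\min(\mu_\theta,\mu_{\theta'})$ has mass at least $1/4$. Integrating
$$\mathsf h^2(Q_\theta,Q_{\theta'})\le2\mathsf h^2(W_u,Q_\theta)+2\mathsf h^2(W_u,Q_{\theta'})$$
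against this measure gives $\mathsf h^2(Q_\theta,Q_{\theta'})\le8(I_j(\theta)+I_j(\theta'))$.

The triangle and Cauchy–Schwarz inequalities along the $K$ grid steps now give
$$\Delta_j^2\le16K(K+1)\,\mathbb E_{\theta_j}I_j(\theta)\le192\,\frac ns\,\mathbb E_{\theta_j}I_j(\theta).$$
Average over the other angles, sum over $j$ and apply (2). ∎

### 3.2 Learning from Fewer Examples

**Theorem 3.3.** There are algorithms $\mathcal B$ and $\mathcal B^-$, depending only on $\mathcal A$ and $s$, that use $2s$ and $2s-1$ examples respectively and satisfy the following. Let $P$ be any distribution, let $T\sim P^{2s}$ and $M\sim Q_\theta$, and put
$$L=\mathbb E\,L_{D_\theta}(M),\qquad k=\mathbb E\,\mathrm{mem}_n(\mathcal A,D_\theta),\qquad\eta=24\sqrt{nk}/s.$$

1. (Accuracy) On samples from $P$, the expected population loss of $\mathcal B^-$ is at most $\min\{L+\eta,(\sqrt L+\eta)^2\}$. The same holds for $\mathcal B$ with $2\eta$ in place of $\eta$.
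2. (Stability) For independent $T,T'\sim P^{2s}$, we have $\mathbb E\,d_{\rm TV}(\mathcal B_T,\mathcal B_{T'})\le2\eta\sqrt s$.

If $\mathcal A$ is $\alpha$-accurate and $P\in\mathcal D$, then $L\le\mathrm{opt}(P)+\alpha$.

*Proof.* Algorithm $\mathcal B$ draws $\theta$ and outputs $M\sim Q_\theta$.

To define $\mathcal B^-$, also draw $J$ uniformly from $[s]$ and $b\sim\mathrm{Ber}(\sin^2\theta_J)$. Let $\theta^-$ be $\theta$ with coordinate $J$ changed so as to exclude $Z:=x_{J,b}$. Output $M^-\sim Q_{\theta^-}$. The variables $\theta,J,b$ are independent of $T$, and $Z$ is never read. So $\mathcal B^-$ needs only $2s-1$ examples, and $Z\sim P$ is independent of $M^-$. Given $(T,\theta)$, on the other hand, $Z$ has law $D_\theta$ and is independent of $M$. Therefore
$$\mathbb E\,\ell(M^-,Z)=\mathbb E\,L_P(M^-),\qquad\mathbb E\,\ell(M,Z)=L.$$

By Theorem 3.2, $\mathbb E\,\mathsf h^2(Q_\theta,Q_{\theta^-})\le\mathbb E\Delta_J^2\le\eta^2$. Hence every $[0,1]$-valued function $w$ satisfies
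$$|\mathbb Ew(M,Z)-\mathbb Ew(M^-,Z)|\le\eta,\qquad\left|\sqrt{\mathbb Ew(M,Z)}-\sqrt{\mathbb Ew(M^-,Z)}\right|\le\eta.$$
The first bound uses $d_{\rm TV}\le\mathsf h$. The second is the $L^2$ triangle inequality for $\sqrt{wQ_\theta}$ and $\sqrt{wQ_{\theta^-}}$. Taking $w=\ell$ proves item 1 for $\mathcal B^-$. Taking $w(y,x)=L_P(y)$ then proves it for $\mathcal B$.

For item 2, let $F(T)=\sqrt{\mathcal B_T}\in\ell_2$. Define $F_{j,b}$ in the same way, but with $\theta_j$ fixed so as to exclude $x_{j,b}$. Then $F_{j,b}$ does not depend on $x_{j,b}$, and convexity gives $\|F-F_{j,b}\|^2\le\mathbb E_\theta\Delta_j^2$. Fact 2.1 yields $\mathbb E\,\mathsf h^2(\mathcal B_T,\mathcal B_{T'})\le4s\eta^2$.

Finally, if $P\in\mathcal D$ then $D_\theta\in\mathcal D$, so $L\le\mathbb E\,\mathrm{opt}(D_\theta)+\alpha$. Since $\mathbb ED_\theta=P$ and $\mathrm{opt}$ is concave, $\mathbb E\,\mathrm{opt}(D_\theta)\le\mathrm{opt}(P)$. ∎

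**Remark 3.4.** Items 1 and 2 assume nothing about $\mathcal D$, so they also apply in the average-case model of [FKL25]. Suppose that, under some prior on $P$, every learner with $2s-1$ examples has expected loss at least $L^*$. If $\mathcal A$ has expected loss at most $L^*-\alpha$ on the random distribution $D_\theta$, then its average excess memorization on $D_\theta$ is at least $\alpha^2s^2/(576n)$.

## 4 Applications

### 4.1 Learning Curves

**Theorem 4.1.** For every task and every $\alpha\in(0,1)$, the following hold.

- If $N(2\alpha)\ge2$, then for all $n$,
$$\mathrm{mem}_n(\alpha)\ge c\,\frac{\alpha^2N(2\alpha)^2}{\nu n}.$$
- If $2\le|\mathcal H|<\infty$ and $n\ge16\nu\log|\mathcal H|/\alpha^2$, then $\mathrm{mem}_n(\alpha)\le32\nu\log^2|\mathcal H|/(\alpha^2n)$. For these $n$, the lower bound is therefore tight whenever $N(2\alpha)=\Omega(\nu\log|\mathcal H|/\alpha^2)$.

*Proof.* Let $\mathcal A$ be $\alpha$-accurate with memorization at most $k$ on all of $\mathcal D$. Put $N=N(2\alpha)\le n$ and $s=\lfloor N/2\rfloor\ge N/3$.

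Let $\eta=24\sqrt{nk}/s$. By Theorem 3.3, the regret of $\mathcal B^-$ on every $P\in\mathcal D$ is at most $\alpha+\eta$, and at most $(\sqrt\alpha+\eta)^2$ in the realizable case. But $\mathcal B^-$ uses fewer than $N$ examples, so it is not $2\alpha$-accurate. In both cases this forces $\eta^2>\alpha^2/(6\nu)$, and hence
$$k\ge\frac{\alpha^2N^2}{31104\,\nu n}.$$

The second item uses the Gibbs algorithm, as in [XR17], and is proved in Appendix B. ∎

Every sample complexity lower bound now becomes a memorization trade-off. The table gives examples, for small $\alpha$ and up to constants. Countability plays no role in this lower bound, since the proof runs $\mathcal A$ only on finitely supported distributions.

| Task | Lower bound on $N$ | Lower bound on $\mathrm{mem}_n$ |
|---|---|---|
| Binary classes of VC dimension $v$ | $\nu v/\alpha^2$ | $\nu v^2/(\alpha^2n)$ |
| Realizable multiclass learning, DS dimension $v$ [DS14] | $v/\alpha$ | $v^2/(\alpha n)$ |
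| Halfspaces with margin $\gamma$, in high dimension | $1/(\gamma^2\alpha)$ | $1/(\gamma^4\alpha n)$ |
| $\kappa$-means in a high-dimensional unit ball [BLL98] | $\kappa/\alpha^2$ | $\kappa^2/(\alpha^2n)$ |
| Any realizable task with learning curve $N^{-\beta}$ | $\alpha^{-1/\beta}$ | $\alpha^{1-2/\beta}/n$ |

A different random reweighting shows that the dependence on the sample is visible from the loss.

**Proposition 4.2.** Let $\alpha\le1/2$ and $N=N(3\alpha)\ge1+\log_2(1/\alpha)$. For every $\alpha$-accurate $n$-example algorithm there is $D\in\mathcal D$ such that, for $S\sim D^n$ and $M=\mathcal A(S)$,
$$\mathbb E[L_D(M)-L_S(M)]\ge\frac{\alpha N}{100\,n\log(2n/N)}.$$

The proof is in Appendix B. This gap is the advantage of the membership attack that accepts $x$ with probability $1-\ell(M,x)$ [YGFJ18]. Discarding all but $N(\alpha)$ examples gives a gap of at most $N(\alpha)/n$. So at constant accuracy the bound is tight for every task, up to the logarithm and the factor $3$ in the accuracy.

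### 4.2 The Large-Sample Trade-off

Define
$$R^-(\alpha)=\min\{R(2\alpha),\ \alpha^2R(2\alpha)^2/\nu\}.$$
This is $\Theta(R(2\alpha))$ whenever $R(2\alpha)=\Omega(\nu/\alpha^2)$. For small $\alpha$, even non-replicable learning needs that many examples for any binary class of VC dimension at least two.

**Theorem 4.3.** For every task, the following hold.

- For all $n$, $R(\alpha)\le n\exp\big(C(1+\mathrm{mem}_n(\alpha))\big)$.
- If $R(2\alpha)\ge3$, then for all $n$,
$$\mathrm{mem}_n(\alpha)\ge c\log\left(1+R^-(\alpha)/n\right).$$
- If regret is nonnegative, $\alpha\le1/4$ and $n\ge11R(\alpha)\log(1/\alpha)$, then
$$\mathrm{mem}_n(3\alpha)\le CR(\alpha)/n.$$

In particular, suppose that regret is nonnegative, $N(6\alpha)\ge2$, and $\mathrm{mem}_n(\alpha)$ is finite for a single $n$. Then the first and third items, with Theorem 4.1, give $\mathrm{mem}_n(3\alpha)=\Theta(1/n)$ as $n\to\infty$.

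*Proof sketch.* The main point is the second item. By (1), memorization $k\ll1$ gives replicability with $n$ examples. The stability in Theorem 3.3 reduces this to about $nk$ examples. For the third item, we split the sample into $n/R(\alpha)$ blocks and draw a seed and an output in proportion to the number of pairs of blocks that agree on it. The full proof is in Appendix C.

### 4.3 Replicable Learning

**Theorem 4.4.** Consider any task with nonnegative regret, and let $\alpha\le1/4$ and $\rho\le1/10$.

- If $N(4\alpha)\ge3$, then $R_\rho(\alpha)\ge c\,\alpha^2N(4\alpha)^2/\rho^2$.
- If $N(6\alpha)\ge2$, then $R(\alpha)\ge c\,\alpha^2N(6\alpha)^2/\nu$.
- If $R(4\alpha)\ge3$, then $R_\rho(\alpha)\ge c\min\{R(4\alpha),\alpha^2R(4\alpha)^2\}/\rho^2$.
- $R_\rho(3\alpha)\le CR(\alpha)\left(\rho^{-2}+\log(1/\alpha)\right)$.

The last two items show that the $1/\rho^2$ cost of amplification [ILPS22] is optimal for each individual task. Closure under reweighting is needed here, since a known marginal can reduce the dependence to $1/\rho$ [Zha26].

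*Proof sketch.* The second item follows from Theorem 4.1 at accuracy $3\alpha$ and the upper bound of Theorem 4.3, by taking $n$ large. The fourth follows from that upper bound and (1). The other two use an $L^1$ version of Theorem 3.3, which is proved in Appendix D.

## 5 Lower Bounds for Products of Tasks

The *$d$-fold product* of a task has examples in $\mathcal X^d$, outputs in $\mathcal Y^d$ and benchmark $\mathcal H^d$. Its loss is the average of the $d$ losses. Its admissible distributions are those with every marginal in $\mathcal D$, and this family is closed under reweighting. We mark its complexities with the superscript $(d)$. Note that $N^{(d)}(\alpha)\le N(\alpha)$.

**Theorem 5.1.** Suppose $\mathcal X$ and $\mathcal Y$ are finite, regret is nonnegative and $\alpha\le1/4$. Then
$$\tfrac d2\,\mathrm{mem}_n(2\alpha)\le\mathrm{mem}^{(d)}_n(\alpha)\le d\,\mathrm{mem}_n(\alpha).\tag{3}$$
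If also $N(12\alpha)\ge3$, the following hold.

- For all $n$, $\mathrm{mem}^{(d)}_n(\alpha)\ge c\,d\,\alpha^2N(4\alpha)^2/(\nu n)$.
- $R^{(d)}(\alpha)\ge c\,d\,R^-(6\alpha)$ and $R^{(d)}(3\alpha)\le CR(\alpha)(d+\log(1/\alpha))$.
- Suppose an $\alpha$-accurate learner for the product takes $u$ i.i.d. examples from each of $m$ users. If it is $(1,\delta)$-differentially private under replacement of one user's data, with $\delta\le1/(6400m)$, then
$$m\ge c\,\alpha N(12\alpha)\sqrt{d/(\nu u)}.$$

Inequality (3) is a standard direct-sum argument (compare [NSY18, BBFST21, FKL25]). The consequences come from combining it with Section 4. The proof is in Appendix E.

Together with Theorem 4.3, (3) gives the two-sided trade-off $\Theta(dR/n)$ once $n\gtrsim R\log(1/\alpha)$, with the same provisos as before. This threshold does not depend on $d$, so the characterization reaches the regime where many bits are memorized per example.

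## 6 Discussion

In distribution-free learning, a task cannot need many examples without also forcing memorization. At large sample sizes, one number, the replicable sample complexity, determines how much.

Three limitations remain. First, our comparisons lose constant factors in the accuracy, which matters for tasks whose complexity jumps with $\alpha$. Second, for $n\ll R$ our general bounds are lower bounds only, and an exact characterization in that range is open. Third, without taking products, Theorem 4.1 certifies at most a constant number of bits per example. For $n\gg N$ these bits concern how often points occur in the sample. It would be useful to have a general criterion for when the contents of individual examples must be retained, as they must in the cluster problems of [FKL25].

## Appendix A. Proofs for Section 3

**Proof of Lemma 3.1.** The case $s=1$ is immediate, so let $s\ge2$. Let $p$ be the law of one symbol and let $q\ll p$. Write $p^{(j)},q^{(j)}$ for their images after starring the symbols outside block $j$, and put $\delta_j=q(\text{block }j)-1/s$. Then
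$$\sum_jD_{\rm KL}(q^{(j)}\|p^{(j)})=D_{\rm KL}(q\|p)+\sum_j\varphi\!\left(1-\tfrac1s-\delta_j,\,1-\tfrac1s\right)\le D_{\rm KL}(q\|p)+2\sum_j\delta_j^2 .$$
Since $\sum_j\delta_j=0$, we have $\max_j|\delta_j|\le\|\delta\|_1/2$. So $2\sum_j\delta_j^2\le\|\delta\|_1^2\le2D_{\rm KL}(q\|p)$ by Pinsker's inequality, and the left side is at most $3D_{\rm KL}(q\|p)$.

Apply this with $q$ the conditional law of $\omega_i$ given $(M,\omega_{<i})$, and average. If $U_{j,i}$ is the $i$-th entry of $U_j$, this gives
$$\sum_jI(M,\omega_{<i};U_{j,i})\le3I(M,\omega_{<i};\omega_i).$$
By the chain rule and the independence of the positions,
$$I(M;U_j)=\sum_iI(M,U_{j,<i};U_{j,i})\le\sum_iI(M,\omega_{<i};U_{j,i}),$$
and $\sum_iI(M,\omega_{<i};\omega_i)=I(M;\omega_{1:n})$. Summing over $j$ completes the proof. ∎

## Appendix B. Proofs for Learning Curves

### B.1 Upper bound in Theorem 4.1

Let $\beta=4\log|\mathcal H|/\alpha$, and output $M\in\mathcal H$ with law $G_S(h)\propto e^{-\beta L_S(h)}$. Define $G_P$ in the same way from $L_P$. Write $L=\mathbb EL_P(M)$, $g=\mathbb E[L_P(M)-L_S(M)]$ and $I=I(M;S)$. Then
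$$I\le\mathbb E\left[D_{\rm KL}(G_S\|G_P)+D_{\rm KL}(G_P\|G_S)\right]=\beta g.$$

For fixed $h$ and $\lambda>0$, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
$$\mathbb E\exp\left(\lambda n(L_P(h)-L_S(h))-n\lambda^2L_P(h)/2\right)\le1.$$
The Donsker–Varadhan inequality therefore gives $\lambda ng\le I+n\lambda^2L/2$. Taking $\lambda=2\beta/n$ yields $g\le2\beta L/n$ and $I\le2\beta^2L/n$.

The Gibbs distribution satisfies $\mathbb EL_S(M)\le\mathrm{opt}(P)+\log|\mathcal H|/\beta$. For $n\ge4\beta\nu/\alpha$, the regret is thus at most $\alpha/4+\alpha L/(2\nu)$. If $\nu=1$, this is at most $\alpha$. In the realizable case it says $L\le\alpha/4+L/2$, so $L\le\alpha/2$. In both cases the algorithm is $\alpha$-accurate and $L\le\nu$, so $I\le2\beta^2\nu/n$. ∎

### B.2 Proof of Proposition 4.2

Note that $n\ge N$, and put $a=N/(100\log(2n/N))$. For $P\in\mathcal D$, draw $D$ from the Dirichlet process with base measure $aP$, and then draw $S\sim D^n$. We have $D\in\mathcal D$ and $\mathbb ED=P$. We use two standard properties [BM73].

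- $\mathbb E[D\mid S]=(aP+n\widehat S)/(a+n)$, where $\widehat S$ is the empirical distribution.
- $S$ can be generated by an urn. Its $i$-th entry is a fresh draw from $P$ with probability $a/(a+i-1)$, independently of the past. Otherwise it copies a uniformly chosen earlier entry.

Since $M$ is independent of $D$ given $S$, the first property gives
$$\mathbb E[L_D(M)-L_S(M)]=\frac an\,\mathbb E[L_P(M)-L_D(M)].\tag{4}$$

After the first entry, the expected number of fresh draws is at most $a\log(1+n/a)\le0.07N\le(N-1)/6$. By the Chernoff bound, the urn needs $N$ or more fresh draws in total with probability at most $2^{-(N-1)}\le\alpha$.

An algorithm with $N-1$ examples from $P$ can therefore simulate $M$, except with probability $\alpha$. That algorithm is not $3\alpha$-accurate, so some $P\in\mathcal D$ has $\mathbb EL_P(M)>\mathrm{opt}(P)+2\alpha$. On the other hand, $\mathbb EL_D(M)\le\mathbb E\,\mathrm{opt}(D)+\alpha\le\mathrm{opt}(P)+\alpha$. For this $P$, the quantity in (4) exceeds $a\alpha/n$, and some realization of $D$ has a gap at least this large. ∎

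## Appendix C. Proof of the Large-Sample Trade-off

In C.1 and C.2, $\mathcal A$ is an $\alpha$-accurate $n$-example algorithm with memorization at most $k$ on all of $\mathcal D$.

### C.1 Finite memorization implies replicability

Draw $t$ independent samples $S_1,\dots,S_t$ and run $\mathcal A$ on a uniformly chosen one. This algorithm is $\alpha$-accurate.

Fix $P$ and put $Q=\mathbb E\mathcal A_S$ and $w(S,y)=\mathcal A_S(y)/Q(y)$. Under the joint law of the sample and the output, $\mathbb E\log w\le k$ and $\mathbb E(\log w)_-\le1/e$. Hence $\Pr[w>W]\le(k+1)/\log W$ for $W>1$.

Split $\mathcal A_S(y)$ according to whether $w\le W$. The part with $w\le W$ has variance at most $WQ(y)^2$, so
$$\mathbb E\Big\|\frac1t\sum_i\mathcal A_{S_i}-Q\Big\|_1\le\sqrt{W/t}+\frac{2(k+1)}{\log W}.$$
The left side also bounds the expected total variation distance between two independent runs. With $W=e^{80(k+1)}$ and $t=\lceil1600W\rceil$, it is at most $1/20$. Fact 2.2 gives $R(\alpha)\le nt$, which proves the first item.

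### C.2 Memorization lower bound

If $k\ge1/800$, then C.1 gives $\log(1+R(\alpha)/n)\le Ck$. This suffices because $R^-(\alpha)\le R(\alpha)$.

Otherwise (1) gives $R:=R(2\alpha)\le n$. Put $s=\lfloor(R-1)/2\rfloor\ge R/4$ and $\eta=24\sqrt{nk}/s$. Suppose that both
$$2\eta\sqrt s\le1/20\qquad\text{and}\qquad\eta\le\alpha/(5\sqrt\nu).$$
By Theorem 3.3 and Fact 2.2, $\mathcal B$ is then $2\alpha$-accurate and can be made $1/10$-replicable. It uses $2s<R$ examples, a contradiction. So one of the two inequalities fails, and
$$nk\ge\min\left\{\frac{s}{960^2},\ \frac{\alpha^2s^2}{120^2\nu}\right\}\ge cR^-(\alpha).$$
Since $x\ge\log(1+x)$, the second item follows.

### C.3 Memorization upper bound

We may assume $R(\alpha)\ge1$. Let $\mathcal A$ be $\alpha$-accurate and $1/10$-replicable with $R(\alpha)$ examples, and let $\mu$ be the law of its seed. Split $S$ into $t=\lfloor n/R(\alpha)\rfloor\ge10\log(1/\alpha)$ blocks.

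Let $u_S(r,y)$ be the fraction of pairs of distinct blocks such that $\mathcal A(\cdot\,;r)$ outputs $y$ on both. Let $q_S(dr,y)=u_S(r,y)\mu(dr)$, and let $z_S$ be the total mass of $q_S$. If $z_S\ge1/2$, draw $(r,y)\sim q_S/z_S$ and output $y$. Otherwise declare failure and output a fixed element of $\mathcal Y$.

Fix $P\in\mathcal D$. Let $p=p_{r,y}$ be the probability that one block gives output $y$ under seed $r$, so that $\mathbb Eu_S=p^2$. Write $\bar q=\mathbb Eq_S$ and $\bar z=\mathbb Ez_S\ge0.9$. The variable $z_S$ is a U-statistic of order two with kernel in $[0,1]$. By Hoeffding's inequality for U-statistics, the failure probability is
$$\varepsilon\le\exp(-2\lfloor t/2\rfloor\cdot0.4^2)\le e^{-t/10}\le\alpha.$$

**Accuracy.** Regret lies in $[0,1]$, so its expectation is at most
$$\varepsilon+2\,\mathbb E_r\sum_yp_{r,y}^2\,\mathrm{reg}_P(y)\le3\alpha.$$

**Memorization.** The variance formula for U-statistics gives
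$$\mathbb Eu_S^2\le p^4+\frac{4p^3}{t}+\frac{2p^2}{t(t-1)}\le\left(p^2+\frac{2p}t\right)^2.$$
For $p>0$, Jensen's inequality under the measure tilted by $u_S/p^2$ gives
$$\mathbb E\varphi(u_S,p^2)\le p^2\log\frac{\mathbb Eu_S^2}{p^4}\le\frac{4p}t.$$
Terms with $p=0$ vanish. We also have the identity
$$z_S\,D_{\rm KL}(q_S/z_S\,\|\,\bar q/\bar z)=\mathbb E_r\sum_y\varphi(u_S,p^2)-\varphi(z_S,\bar z),$$
so the left side has expectation at most $4/t$.

Mutual information is at most the expected divergence to any fixed reference law. Use the law that fails with probability $\varepsilon$ and otherwise draws from $\bar q/\bar z$. With $h_2$ the binary entropy, the memorization is at most
$$h_2(\varepsilon)+8/t\le2\sqrt\varepsilon+8/t\le C/t.\qquad∎$$

## Appendix D. Proof of the Replicable Learning Application

### D.1 An $L^1$ Efron–Stein inequality

The next lemma is a variant of the $L^1$ Poincaré inequality on the discrete cube. It is proved by the usual semigroup argument (compare [IvHV20]).

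**Lemma D.1.** Let $T$ have finitely many independent coordinates and let $T'$ be an independent copy. Let $f$ and $f_i$ be bounded real functions, where $f_i$ does not depend on coordinate $i$. Then
$$\mathbb E|f(T)-f(T')|\le\pi\,\mathbb E\Big(\sum_i(f(T)-f_i(T))^2\Big)^{1/2}.$$

*Proof.* For a uniform sign vector $\sigma$, let $T^\sigma$ take coordinate $i$ from $T$ or $T'$ according to $\sigma_i$. Fix $T,T'$, and put $F(\sigma)=f(T^\sigma)$ and $a_i(\sigma)=f(T^\sigma)-f_i(T^\sigma)$. The pair $(T^\sigma,T^{-\sigma})$ has the same law as $(T,T')$, so it suffices to prove $\mathbb E_\sigma|F-\mathbb E_\sigma F|\le\frac\pi2\mathbb E_\sigma\|a\|_2$.

Let $\chi$ be the multilinear extension of $\operatorname{sign}(F-\mathbb E_\sigma F)$. Then
$$\mathbb E_\sigma|F-\mathbb E_\sigma F|=\mathbb E_\sigma\big[F(\sigma)(\chi(\sigma)-\chi(0))\big]=\int_0^1\sum_i\mathbb E_\sigma\big[F(\sigma)\,\sigma_i\,\partial_i\chi(t\sigma)\big]\,dt .$$
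Neither $F-a_i$ nor $\partial_i\chi(t\sigma)$ depends on $\sigma_i$. We may therefore replace $F$ by $a_i$ in the $i$-th term.

Let $\tau$ be a vector of independent signs with mean $t\sigma$. The variables $(\tau_i-t\sigma_i)/\sqrt{1-t^2}$ are orthonormal, and their inner products with $\chi(\tau)$ are $\sqrt{1-t^2}\,\partial_i\chi(t\sigma)$. Bessel's inequality gives $\|\nabla\chi(t\sigma)\|_2\le(1-t^2)^{-1/2}$. Now apply Cauchy–Schwarz and integrate over $t$. ∎

### D.2 The reduction

**Proposition D.2.** Suppose regret is nonnegative. Let $\mathcal A$ be an $\alpha$-accurate, $\rho$-replicable algorithm with $n$ examples, where $\rho\le1/10$. For every $s\ge1$ there is a $2s$-example algorithm $\mathcal B$ such that, for all $P\in\mathcal D$,
$$\mathbb E\,\mathrm{reg}_P(\mathcal B(T))\le3\alpha+96\rho\sqrt n/s,\qquad\mathbb E\,d_{\rm TV}(\mathcal B_T,\mathcal B_{T'})\le192\rho\sqrt{n/s}.$$

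*Proof.* Use $D_\theta$ from Section 3, now with $\theta$ uniform on $[0,\pi/2]^s$. For a seed $r$ and an output $y$, let
$$p(\theta)=\Pr_{S\sim D_\theta^n}[\mathcal A(S;r)=y].$$
We suppress the indices $r,y$ and write $\langle\cdot\rangle=\mathbb E_r\sum_y(\cdot)$.

In the interior of the cube, the $n$ sampled indices have Fisher information $4n/s$ in every unit direction. Cauchy–Schwarz and continuity give $\|\nabla p\|_2\le\sqrt{p(1-p)\,4n/s}\le\sqrt{n/s}$. Define
$$G=\min\{1,(4p-2)_+\},\qquad g_j=4\,\mathbf 1\{1/2<p<3/4\}\,|\partial_jp|.$$
Any change of $\theta_j$ alone changes $G$ by at most $V_j=\int_0^{\pi/2}g_j\,d\theta_j$, and $\mathbb E_\theta V_j=\frac\pi2\mathbb E_\theta g_j$.

For $T$ drawn from $P\in\mathcal D$, replicability on $D_\theta$ gives $\mathbb E_r\max_yp\ge\langle p^2\rangle\ge1-\rho$. Hence $\Pr_r[\max_yp<3/4]\le4\rho$. For each $r$, at most one $y$ has $p>1/2$, and always $G\le4p/3$. So for every $\theta$,
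$$\tfrac35\le\langle G\rangle\le1,\qquad\langle\|g\|_2\rangle\le\xi:=16\rho\sqrt{n/s},\qquad\langle G\,\mathrm{reg}_{D_\theta}(y)\rangle\le\tfrac43\alpha.\tag{5}$$
Let $f(T)=\mathbb E_\theta G$, and define $\mathcal B_T(y)=\mathbb E_rf(T)/\langle f(T)\rangle$. The denominator is at least $3/5$ on such samples. If it vanishes on some other input, the output is arbitrary.

**Stability.** Define $f_{j,b}$ like $f$, but with $\theta_j$ fixed so as to exclude $x_{j,b}$. Then $|f-f_{j,b}|\le\frac\pi2\mathbb E_\theta g_j$. By Minkowski's inequality,
$$\Big(\sum_{j,b}(f-f_{j,b})^2\Big)^{1/2}\le\frac\pi{\sqrt2}\,\mathbb E_\theta\|g\|_2.$$
Applying Lemma D.1 for each $(r,y)$ gives $\mathbb E\langle|f(T)-f(T')|\rangle\le\pi^2\xi/\sqrt2\le7\xi$. After normalization, $\mathbb E\,d_{\rm TV}(\mathcal B_T,\mathcal B_{T'})\le\frac53\cdot7\xi\le12\xi$.

**Accuracy.** Draw $J,b,Z,\theta^-$ as in the proof of Theorem 3.3. Since $\|g\|_1\le\sqrt s\,\|g\|_2$,
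$$\eta_1:=\mathbb E\langle|G(\theta)-G(\theta^-)|\rangle\le\mathbb E\langle V_J\rangle\le\frac{\pi\xi}{2\sqrt s}.$$
The point $Z$ is independent of $G(\theta^-)$, and has law $D_\theta$ given $(T,\theta)$. So for any $h\in\mathcal H$,
$$\begin{aligned}\mathbb E\langle G(\theta)(L_P(y)-L_P(h))\rangle&\le\mathbb E\langle G(\theta^-)(\ell(y,Z)-\ell(h,Z))\rangle+\eta_1\\&\le\mathbb E\langle G(\theta)(L_{D_\theta}(y)-L_{D_\theta}(h))\rangle+2\eta_1\\&\le\tfrac43\alpha+2\eta_1,\end{aligned}$$
where the last step uses (5). Take the supremum over $h$. Regret is nonnegative, so normalization costs a factor of at most $5/3$. The regret of $\mathcal B$ is therefore at most $3\alpha+6\xi/\sqrt s$. ∎

### D.3 Completing the proof of Theorem 4.4

We may assume that $n=R_\rho(\alpha)$ is finite. For the first item, take $s=\lfloor(N(4\alpha)-1)/2\rfloor\ge N(4\alpha)/4$. Then $\mathcal B$ is not $4\alpha$-accurate, so $96\rho\sqrt n/s>\alpha$.

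For the third item, take $s=\lfloor(R(4\alpha)-1)/2\rfloor\ge R(4\alpha)/4$. By Fact 2.2 and the definition of $R(4\alpha)$, either $96\rho\sqrt n/s>\alpha$ or $192\rho\sqrt{n/s}>1/20$. Rearranging gives both claims. The remaining two items were derived in Section 4.3. ∎

## Appendix E. Proofs for Section 5

**Proof of (3).** For the upper bound, run a base learner independently on each of the $d$ columns $S^{(i)}$ of the sample. The outputs are conditionally independent given $S$, so $I(M_{1:d};S)\le\sum_iI(M_i;S^{(i)})$.

For the lower bound, let $\mathcal A$ be $\alpha$-accurate for the product, with memorization at most $k$ for some $k>0$. Given a finitely supported prior $\Psi$ on $\mathcal D$, define a base learner as follows. It places its sample in a uniformly random column $i$. It fills the other columns with independent samples from distributions drawn independently from $\Psi$. It returns coordinate $i$ of the output $M$ of $\mathcal A$.

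Averaged over $P\sim\Psi$, this learner has regret at most $\alpha$. Since the columns are independent given $P_{1:d}$, its average memorization is at most
$$\frac1d\sum_iI(M;S^{(i)}\mid P_{1:d})\le\frac kd.$$

For a base learner $\mathcal A'$, consider
$$\Phi(\mathcal A',P)=\frac{\mathbb E\,\mathrm{reg}_P(\mathcal A'(S))}{\alpha}+\frac dk\,\mathrm{mem}_n(\mathcal A',P).$$
This is continuous and convex in $\mathcal A'$, which ranges over a compact convex set of stochastic matrices. By the minimax theorem, every finite subset of $\mathcal D$ admits one $\mathcal A'$ with $\Phi\le2$ on that subset. By compactness, one $\mathcal A'$ works on all of $\mathcal D$. Both terms of $\Phi$ are nonnegative, so this learner is $2\alpha$-accurate and memorizes at most $2k/d$. The argument holds for every $\alpha>0$.

**The first two items.** The first follows from (3) and Theorem 4.1. If $R^{(d)}(\alpha)$ is finite, then for all large $n$, Theorem 4.3 and (3) give
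$$CR^{(d)}(\alpha)\ge n\,\mathrm{mem}_n^{(d)}(3\alpha)\ge\frac{dn}2\,\mathrm{mem}_n(6\alpha).$$
The lower bounds of Theorems 4.1 and 4.3 then yield
$$R^{(d)}(\alpha)\ge c\,d\max\left\{R^-(6\alpha),\ \alpha^2N(12\alpha)^2/\nu\right\}.\tag{6}$$
In the other direction, $\mathrm{mem}_n^{(d)}(3\alpha)\le CdR(\alpha)/n$ for $n\ge11R(\alpha)\log(1/\alpha)$. Applying (1) gives the upper bound on $R^{(d)}(3\alpha)$.

**The privacy bound.** We convert privacy to replicability by subsampling, as in [BGH+23]. Suppose $Q$ and $Q'$ are $(\epsilon,\delta')$-indistinguishable. At outputs where $Q>Q'$, put $\widetilde Q=\min(Q,e^\epsilon Q')$. There,
$$(\sqrt Q-\sqrt{Q'})^2\le2(Q-\widetilde Q)+2\widetilde Q(1-e^{-\epsilon/2})^2.$$
Summing, and arguing symmetrically where $Q'>Q$, gives $\mathsf h^2(Q,Q')\le4\delta'+\epsilon^2$.

Now run the private learner on $m$ users chosen without replacement from $m'=6400m^2$ users. The result is $\alpha$-accurate, and it is $(2m/m',\,\delta m/m')$-differentially private by amplification [BBG18]. Apply Fact 2.1 with users as coordinates. The expected squared Hellinger distance between the output laws on two independent datasets is at most
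$$8m^2/m'+8\delta m\le1/400.$$
Fact 2.2 gives $R^{(d)}(\alpha)\le6400\,u\,m^2$. Comparing this with (6) completes the proof. ∎
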